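\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\counterwithin{algorithm}{section}

\begin{document}

\title{Multiobjective block coordinate descent without joint steps:\\ a memory threshold for nonmonotone acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block coordinate method that never increases any of $r\geq2$ smooth objectives may stall away from Pareto stationarity, and the known descent methods escape by a joint step in all the variables. We determine when the standard nonmonotone acceptance rules, imposed on every objective at every step, can replace this step. We allow an arbitrarily small initial increase $\delta>0$ and consider unconstrained, possibly nonconvex problems with $\beta$-H\"older gradients. On a level set, the gradients are assumed bounded and one objective is assumed bounded below. If there are at least $r$ blocks, the max-type rule over the last $w$ values admits a block method that reaches $\epsilon$-Pareto stationarity on all such problems if and only if $w\geq r$. In contrast, average-type, damped max-type and summable rules, with parameters fixed in advance, fail on strongly convex quadratics for every choice of steps. For $w=r$, we give a method that uses the problem constants and needs $O(\epsilon^{-(\beta+1)/\beta})$ full gradients and $O(\epsilon^{-(2\beta+1)/\beta}\log(1/\epsilon))$ single-coordinate steps. For $w\geq6r$, a method that does not use these constants needs $O(\epsilon^{-(\beta+1)/\beta}+\epsilon^{-1}\log(1+1/\delta))$ such steps. Both terms are necessary when the number of blocks is large.
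\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; block coordinate descent; nonmonotone acceptance; H\"older continuity; worst-case complexity; Pareto stationarity.

\smallskip
\noindent\textbf{MSC Classification:} 90C29, 90C26, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

We study the simultaneous minimization of $r\geq2$ smooth functions by methods that change one block of variables at a time. Multiobjective descent methods, starting with that of Fliege and Svaiter \cite{FS00}, control each objective separately, so that progress in one is not paid for by losses in another. When all the variables are updated together, an $\epsilon$-Pareto stationary point is found in $O(\epsilon^{-2})$ iterations if the gradients are Lipschitz continuous \cite{FVV19}, and in $O(\epsilon^{-(\beta+1)/\beta})$ iterations if they are $\beta$-H\"older continuous \cite{CDM22}.

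Block updates are well understood for one objective \cite{Nes12,Wri15}, and they can be applied to a fixed weighted sum of several objectives, as in the stochastic method of Tran and Vicente \cite{TV26}. This gives up the separate control of the objectives. Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza \cite{CAAS26} found an obstruction to keeping it: a method that works on the blocks of a partition and never increases any objective can be trapped at points that are not Pareto stationary. Their algorithm therefore includes a joint step in all the variables, and so does the later method of \cite{AAKS26} for composite problems. In \cite[Remark~3.2]{CAAS26} it is observed, on an example, that temporary increases may avoid the trap, and nonmonotone block methods are left for future work.

The standard ways of allowing such increases compare the new function value with a reference value. Grippo, Lampariello and Lucidi \cite{GLL86} use the maximum of the last few values, Zhang and Hager \cite{ZH04} use a weighted average of the past values, and Ahookhosh and Amini \cite{AA12} combine the maximum with the current value. One may also allow a summable sequence of increases \cite{SS11}. For several objectives, Mita, Fukuda and Yamashita \cite{MFY19} proved convergence with the max-type and average-type rules, and Pinheiro and Grapiglia \cite{PG25} obtained the order $O(\epsilon^{-(\beta+1)/\beta})$ for summable increases. These methods follow common descent directions in the whole space, so neither the type of rule nor the length of its memory decides whether they converge. For block methods, we show that both do.

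The example of \cite{CAAS26} indicates what is involved. Let $f_i(x)=x_i+\frac12\|x\|^2$, $i=1,2$, on $\mathbb{R}^2$. Any change of a single coordinate of $x^0=0$ increases an objective. If the two coordinates are decreased in turn by a small amount, however, then $x^{k+2}$ is better than $x^k$ in both objectives near the origin. After one initial increase, the maximum of the last two values therefore accepts these steps. This does not settle the general case. A reference value of max type never increases, and it forgets every value that is not approached again in time. The room left by the initial increase must thus be carried, for all the objectives, through every later change of the coordinates in use.

Our contributions are as follows. The problems have H\"older continuous gradients and satisfy the boundedness conditions of Section~\ref{sec:assumptions}, and $\delta>0$ is an arbitrary initial allowance.
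\begin{itemize}
\item With at least $r$ blocks, the max-type rule over the last $w$ values can replace the joint step on all such problems if and only if $w\geq r$ (Theorem~\ref{thm:threshold}). The monotone case is $w=1$. At $w=r$, a method that knows the problem constants changes one coordinate per step and uses $O(\epsilon^{-(\beta+1)/\beta})$ gradients. Its number of steps has an additional factor $O(\epsilon^{-1}\log(1/\epsilon))$ (Theorem~\ref{thm:short}).
\item The average-type, damped max-type and summable rules cannot replace the joint step, for any fixed parameters in the ranges of Definition~\ref{def:damped} (Proposition~\ref{prop:damped}).
\item For $w\geq6r$, a method that does not know the problem constants needs $O(\epsilon^{-(\beta+1)/\beta}+\epsilon^{-1}\log(1+1/\delta))$ single-coordinate steps (Theorem~\ref{thm:long}). For fixed $\delta$, this is the order obtained in \cite{CAAS26} with joint steps. For small $\epsilon$ and $\delta$ and sufficiently many blocks, the bound is optimal up to a factor depending only on $r$ and $\beta$ (Proposition~\ref{prop:lower}).
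\end{itemize}
Both methods evaluate full gradients, as does the stopping test of \cite{CAAS26}. The results concern the steps that a method can take, and we claim no saving in gradient evaluations.

The counterexample for short memory is a rescaling of that of \cite{CAAS26}, with a different invariant. The use of directions with few nonzero components is familiar from coordinate descent with linear coupling constraints \cite{TY09,NP14}. We also use the cycle lemma \cite{DM47}, in the way it is used for parking functions, and the known summability of the increases allowed by the average-type rule \cite{SS11,PG25}. The main new ingredient is the treatment of the max-type rule as a scheduling problem, in which each objective has a deadline.

Section~\ref{sec:prelim} defines the acceptance rules and states the assumptions. Section~\ref{sec:methods} proves the negative results and describes the two algorithms, which are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:conclusions} lists open questions, and Appendix~\ref{app} proves two auxiliary lemmas.

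\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and problem formulation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, $\Delta^{r-1}$ for the unit simplex of $\mathbb{R}^r$, $t_+:=\max\{t,0\}$ and $\log_+t:=(\log t)_+$. The elements of $\mathcal E:=\{\pm e_1,\dots,\pm e_n\}$ are the \emph{coordinate directions}. The problem is
\[
 \min_{x\in\mathbb{R}^n}\ F(x)=(f_1(x),\dots,f_r(x)),\qquad r\geq2,
\]
with each $f_i$ of class $C^1$. Following \cite{CAAS26}, we set
\[
 G(x):=\min_{\gamma\in\Delta^{r-1}}\Big\|\sum_{i=1}^r\gamma_i\nabla f_i(x)\Big\|_\infty .
\]
A point $x$ is \emph{Pareto stationary} if $G(x)=0$, and \emph{$\epsilon$-Pareto stationary} if $G(x)\leq\epsilon$. A \emph{gradient evaluation} is the computation of $\nabla f_1,\dots,\nabla f_r$ at one point.

A partition of the variables into $q\geq2$ blocks is fixed. A finite or infinite sequence $\{x^k\}$ is a \emph{block sequence} if each step $x^{k+1}-x^k$ is supported in one block. Our algorithms move along coordinate directions, so they generate block sequences for every partition.

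\subsection{Acceptance rules}

Fix an \emph{initial allowance} $\delta>0$ and an integer $w\geq1$, called the \emph{window}. With the convention $f_i(x^k):=f_i(x^0)+\delta$ for $k<0$, let
\[
 M_i^k:=\max_{0\leq l<w}f_i(x^{k-l}).
\]

\begin{definition}\label{def:max}
Given $\kappa\geq0$, a sequence is \emph{$(w,\kappa)$-admissible} if each of its steps satisfies the max-type rule
\[
 f_i(x^{k+1})\leq M_i^k-\kappa\|x^{k+1}-x^k\|_1,\qquad i=1,\dots,r .
\]
\end{definition}

The last term replaces the Armijo term of \cite{GLL86,MFY19}, since a block step need not be a descent step. Increasing $w$ or decreasing $\kappa$ weakens the rule. We prove the negative results for $\kappa=0$ and the positive ones for $\kappa=\epsilon/16$. Every admissible sequence stays in
\[
 \mathcal L:=\{x\in\mathbb{R}^n:\ f_i(x)\leq f_i(x^0)+\delta,\ i=1,\dots,r\}.
\]

\begin{definition}\label{def:damped}
Let $\eta\in[0,1)$ and $\nu\geq0$ be fixed. A \emph{damped rule} requires $f_i(x^{k+1})\leq R_i^k$ for all $i$ and $k$, with reference values of one of the following types, where $\eta_k\in[0,\eta]$.
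\begin{enumerate}
\item[(a)] Average type: $R_i^0=f_i(x^0)+\delta$ and $R_i^{k+1}=\eta_kR_i^k+(1-\eta_k)f_i(x^{k+1})$.
\item[(b)] Damped max type: $R_i^k=\eta_kM_i^k+(1-\eta_k)f_i(x^k)$.
\item[(c)] Summable type: $R_i^k=f_i(x^k)+\nu_i^k$, with $\nu_i^k\geq0$ and $\sum_k\nu_i^k\leq\nu$.
\end{enumerate}
\end{definition}

The numbers $\eta_k$ and $\nu_i^k$ may be chosen adaptively. The update of \cite{ZH04} is of type (a) when its parameters are bounded away from $1$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:holder}
There are $L\geq1$ and $\beta\in(0,1]$ such that $\|\nabla f_i(z)-\nabla f_i(x)\|_\infty\leq L\|z-x\|_1^\beta$ for all $i$, all $x\in\mathcal L$ and all $z$ with $\|z-x\|_1\leq1$.
\end{assumption}

\begin{assumption}\label{as:bounded}
There are $\Gamma\geq1$, $D>0$ and an index $i_0$ such that, for all $x\in\mathcal L$,
\[
 \max_{1\leq i\leq r}\|\nabla f_i(x)\|_\infty\leq\Gamma
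 \qquad\text{and}\qquad f_{i_0}(x)\geq f_{i_0}(x^0)+\delta-D .
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:holder} holds if the gradients are H\"older continuous in the Euclidean norm, with $\beta$ the smallest exponent and with no dimensional factor in $L$. Assumption~\ref{as:bounded} holds if $\mathcal L$ is bounded. These conditions differ from those of \cite{CAAS26}, where only a one-sided H\"older inequality is required and the gradients need not be bounded.
\end{remark}

Given a tolerance $\epsilon\in(0,1)$, we use throughout the constants
\begin{equation}\label{eq:constants}
 \kappa:=\frac{\epsilon}{16},\qquad
 \rho:=\Big(\frac{\epsilon}{16L}\Big)^{1/\beta},\qquad
 \xi:=\frac{\epsilon}{16\Gamma},\qquad
 s_*:=\frac{\epsilon\,\xi^2\rho}{64r}.
\end{equation}
Then $\rho,\xi<1/16$, and Assumption~\ref{as:holder} gives
\begin{equation}\label{eq:local}
 \|\nabla f_i(z)-\nabla f_i(x)\|_\infty\leq\epsilon/16\qquad\text{if }x\in\mathcal L\text{ and }\|z-x\|_1\leq\rho .
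\end{equation}

\section{The methods}\label{sec:methods}

We first state two auxiliary lemmas, then identify the rules that cannot work, and finally present the algorithms.

\subsection{Sparse directions and cyclic orders}

The proofs of the next two lemmas use standard arguments and are given in Appendix~\ref{app}.

\begin{lemma}\label{lem:sparse}
For every $x\in\mathbb{R}^n$, there are $v^0,\dots,v^{r-1}\in\mathcal E$ and $(\hat t_0,\dots,\hat t_{r-1})\in\Delta^{r-1}$ such that
\[
 \sum_{l=0}^{r-1}\hat t_l\langle\nabla f_i(x),v^l\rangle\leq-G(x),\qquad i=1,\dots,r .
\]
\end{lemma}

\begin{lemma}\label{lem:cycle}
Let $b_0,\dots,b_{r-1}\in\mathbb{R}$ have a nonpositive sum, and let $p_1,\dots,p_r\in\{0,\dots,r-1\}$.
\begin{enumerate}
\item[(a)] There is $c\in\{0,\dots,r-1\}$ such that $\sum_{l=c}^{c+m-1}b_l\leq0$ for $m=1,\dots,r$, with indices modulo $r$.
\item[(b)] There are $c\in\{0,\dots,r-1\}$ and a permutation $(\ell_1,\dots,\ell_r)$ of $(0,\dots,r-1)$ such that $(p_i-c)\bmod r\leq\ell_i$ for all $i$.
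\item[(c)] There are $c\in\{0,\dots,r-1\}$ and a permutation $(\ell'_1,\dots,\ell'_r)$ of $(0,\dots,r-1)$ such that $(p_i-c)\bmod r\geq\ell'_i$ for all $i$.
\end{enumerate}
\end{lemma}

\subsection{Rules that cannot replace the joint step}

The results of this subsection hold for all block sequences, including those chosen with complete knowledge of $F$. The objectives are strongly convex quadratics, so Assumptions~\ref{as:holder} and~\ref{as:bounded} hold.

\begin{proposition}\label{prop:window}
Let $m:=\min\{q,r\}$ and $w<m$, and number the variables so that $x_1,\dots,x_m$ lie in different blocks. With $A:=m+\sqrt{2m\delta}$, let
\[
 f_i(x):=Ax_i+\tfrac12\|x\|^2\quad(i\leq m),\qquad f_i:=f_1\quad(i>m).
\]
Then every $(w,0)$-admissible block sequence with $x^0=0$ satisfies $G(x^k)\geq1$ for all $k$.
\end{proposition}

\begin{proof}
We show by induction that $\frac12\|x^k\|^2\leq\delta$. This holds for $k=0$. Suppose that it holds up to $k$. At most $w<m$ steps lead from $x^{\max\{0,k-w+1\}}$ to $x^{k+1}$, and each changes at most one of the first $m$ variables. Hence, some variable $x_i$ with $i\leq m$ has the same value $\zeta$ at all these points. If the window contains negative indices, then $\zeta=x_i^0=0$. In either case $M_i^k\leq A\zeta+\delta$, and so
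\[
 A\zeta+\tfrac12\|x^{k+1}\|^2=f_i(x^{k+1})\leq A\zeta+\delta .
\]
This completes the induction. The first $m$ components of any convex combination of the gradients at $x^k$ have sum $A+\sum_{i\leq m}x_i^k\geq A-\sqrt{2m\delta}=m$. One of them is therefore at least $1$.
\end{proof}

\begin{remark}\label{rem:window}
With $\delta=0$, no admissible block sequence leaves the origin in this example, whatever the window. A positive allowance is thus indispensable. If each step may change up to $p$ blocks, the same proof applies whenever $pw<m$.
\end{remark}

\begin{proposition}\label{prop:damped}
Fix a damped rule and $\delta>0$, and let $x_1$ and $x_2$ lie in different blocks. There is $A>0$, depending only on $\delta$, $\eta$, $\nu$ and $w$, with the following property. For $h(x):=\frac12\|x-e_1-e_2\|^2$ and
\[
 f_1(x):=h(x)+A(x_1-x_2),\qquad f_i(x):=h(x)-A(x_1-x_2)\quad(i\geq2),
\]
every block sequence with $x^0=0$ that obeys the rule satisfies $G(x^k)\geq1/2$ for all $k$.
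\end{proposition}

\begin{proof}
For each type of rule, $R_i^k\geq f_i(x^k)$. We may therefore make the sequence infinite by repeating its last point. Let $E_k:=\sum_{i=1}^2(R_i^k-f_i(x^k))$. We claim that $\sum_kE_k\leq V$ for some $V$ independent of $A$. We use only that $f_1+f_2=2h\geq0$ and $f_1(0)+f_2(0)=2$.

For type (c), take $V=2\nu$. For type (a), let $S_k:=R_1^k+R_2^k\geq0$ and $U_k:=\sum_{i=1}^2(R_i^k-f_i(x^{k+1}))\geq0$. Then $E_{k+1}=\eta_kU_k$ and $S_k-S_{k+1}=(1-\eta_k)U_k$, so we may take $V=2\delta+(2+2\delta)/(1-\eta)$.

For type (b), $M_i^k$ is nonincreasing in $k$. For $l\geq k$, the rule then gives
\[
 M_i^k-f_i(x^{l+1})\geq(1-\eta)\big(M_i^k-f_i(x^l)\big).
\]
Applying this for $l=k,\dots,k+w-1$, we obtain
\[
 M_i^k-M_i^{k+w}\geq(1-\eta)^w\big(M_i^k-f_i(x^k)\big)\geq(1-\eta)^w\big(R_i^k-f_i(x^k)\big).
\]
Since $0\leq M_1^k+M_2^k\leq2+2\delta$, summation gives the claim with $V=w(2+2\delta)/(1-\eta)^w$.

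Now let $d_i^k:=f_i(x^{k+1})-f_i(x^k)$. We have $(d_1^k)_++(d_2^k)_+\leq E_k$ and $|t|=2t_+-t$. Hence $\sum_k(|d_1^k|+|d_2^k|)\leq2V+2$. A block step changes at most one of $x_1$ and $x_2$, so
\[
 |d_1^k-d_2^k|=2A\big(|x_1^{k+1}-x_1^k|+|x_2^{k+1}-x_2^k|\big).
\]
With $A:=V+1$, it follows that $|x_1^k|+|x_2^k|\leq1$ for all $k$. The first two components of any convex combination of the gradients at $x^k$ have sum $x_1^k+x_2^k-2\leq-1$, and so $G(x^k)\geq1/2$.
\end{proof}

The summability that yields the complexity bound of \cite{PG25} for steps in the whole space is thus the cause of the failure for block steps.

\subsection{An algorithm for the window $w=r$}\label{sec:algshort}

The algorithm works in phases. A phase splits one common descent direction into $r$ coordinate steps and repeats them cyclically. In this motion, each objective has a peak once every $r$ steps, and the peak serves as its reference value until the next one. The difficulty is to start the motion, since each objective must reach its first new peak before its old reference value leaves the window.

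Suppose that Assumption~\ref{as:bounded} holds, and consider a phase that starts at $\bar x\in\mathcal L$ with $G(\bar x)>\epsilon$. Let $g_i:=\nabla f_i(\bar x)$, take $v^l$ and $\hat t_l$ from Lemma~\ref{lem:sparse}, and set $t_l:=(1-\xi)\hat t_l+\xi/r$. Then
\begin{equation}\label{eq:pairs}
 \sum_{l=0}^{r-1}t_l=1,\qquad t_l\geq\frac{\xi}{r},\qquad
 \sum_{l=0}^{r-1}t_l\langle g_i,v^l\rangle\leq-(1-\xi)\epsilon+\xi\Gamma\leq-\frac{7\epsilon}{8}.
\end{equation}
We say that $v\in\mathcal E$ \emph{serves} objective $i$ if $\langle g_i,v\rangle\leq-\epsilon/4$. By \eqref{eq:pairs}, each objective is served by some $v^l$. Given a numbering of the pairs $(t_l,v^l)$, we call $p\in\{0,\dots,r-1\}$ a \emph{peak position} of objective $i$ if, with indices modulo $r$,
\begin{equation}\label{eq:peak}
 \sum_{l=p}^{p+m-1}t_l\Big(\langle g_i,v^l\rangle+\frac{\epsilon}{2}\Big)\leq0,\qquad m=1,\dots,r .
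\end{equation}

\begin{lemma}\label{lem:order}
Suppose that \eqref{eq:pairs} holds.
\begin{enumerate}
\item[(a)] If no coordinate direction serves two objectives, then, for every permutation $(\ell_1,\dots,\ell_r)$ of $(0,\dots,r-1)$, the pairs can be numbered so that $\ell_i$ is a peak position of objective $i$ for all $i$.
\item[(b)] In any case, there are a numbering of the pairs, peak positions $p_1,\dots,p_r$ and a permutation $(\ell_1,\dots,\ell_r)$ of $(0,\dots,r-1)$ such that $p_i\leq\ell_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pairs}, the sum in \eqref{eq:peak} is negative for $m=r$.
\begin{enumerate}
\item[(a)] Each of the $r$ objectives is served by one of the $r$ directions $v^l$, and each direction serves at most one objective. Serving is therefore a bijection, and we number the pairs so that $v^{\ell_i}$ serves $i$. For $l\neq\ell_i$, we have $\langle g_i,v^l\rangle>-\epsilon/4$, so the corresponding term in \eqref{eq:peak} is positive. Hence, every partial sum that starts at $\ell_i$ is at most the full sum.
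\item[(b)] Fix any numbering. By Lemma~\ref{lem:cycle}(a), each objective has a peak position. A cyclic shift of the numbering by $c$ subtracts $c$, modulo $r$, from all these positions. Choose $c$ by Lemma~\ref{lem:cycle}(b).\qedhere
\end{enumerate}
\end{proof}

At iteration $k$, the algorithm stores a \emph{reserve} $s>0$ and \emph{deadlines} $T_1,\dots,T_r\in\{k,\dots,k+r-1\}$. Informally, objective $i$ has room $s$ below a reference value that can be used up to the point $x^{T_i}$. This is made precise in \eqref{eq:invariant}. The deadlines are \emph{regular} if they are distinct.

\begin{definition}\label{def:holding}
A \emph{holding step} at iteration $k$ chooses $v\in\mathcal E$ and a possibly empty set $I$ of objectives served by $v$ that contains every $i$ with $T_i=k$. It then performs, in this order,
\[
 x^{k+1}:=x^k+\frac{s}{4\Gamma}v,\qquad T_i\leftarrow k+r\ \ (i\in I),\qquad s\leftarrow\frac{\xi s}{2},\qquad k\leftarrow k+1 .
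\]
\end{definition}

With regular deadlines, some objective is due at every iteration, and no spare iteration is available for changing their order. The next lemma creates one in exactly the case that Lemma~\ref{lem:order}(a) does not cover.

\begin{lemma}\label{lem:reschedule}
Suppose that \eqref{eq:pairs} holds, that some coordinate direction serves two objectives, and that the deadlines are regular at iteration $k$. For every permutation $(\ell_1,\dots,\ell_r)$ of $(0,\dots,r-1)$, there are $2r^2$ holding steps after which $T_i=k+2r^2+\ell_i$ for all $i$.
\end{lemma}

\begin{proof}
Call $T_i\bmod r$ the \emph{slot} of objective $i$. At any iteration, the slots determine the deadlines, so we must bring each objective $i$ to the target slot $(k+\ell_i)\bmod r$. A holding step at iteration $j$ puts the objectives of $I$ in slot $j\bmod r$, which we call the current slot, and leaves the others in place.

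Say that one direction serves objectives $1$ and $2$. A \emph{unit} is a single objective or the pair $\{1,2\}$, so every unit is served by some direction. We keep each slot either empty or occupied by one unit. The slots can then always be left unchanged, by taking for $I$ the content of the current slot. When the current slot is empty, we may instead move any unit into it. If there is an empty slot, such a move takes at most $r$ iterations, including the wait.

First wait for the slot of objective $1$ and take $I=\{1,2\}$. This leaves $r-1$ units and one empty slot. Give the pair the target of objective $1$, and treat the units one at a time. If the target of a unit is occupied by another unit, move the occupant to the empty slot. Then move the unit to its target, unless it is already there. The targets are distinct, so no unit already treated is disturbed. After at most $2(r-1)$ moves, the empty slot is the target of objective $2$, and we move this objective alone into it.

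There are at most $2r$ operations, each taking at most $r$ iterations. In the remaining iterations, we leave the slots unchanged.
\end{proof}

\begin{algorithm}[H]
\caption{Coordinate descent with window $r$}\label{alg:short}
The data are $x^0$, $\delta>0$, $\epsilon\in(0,1)$, $\Gamma$ and the constants \eqref{eq:constants}. Set $k\leftarrow0$, $s\leftarrow\min\{\delta,s_*\}$ and $T_i\leftarrow i-1$ for all $i$.

\textbf{Step 1.} If $G(x^k)\leq\epsilon$, stop. Otherwise, set $\bar x:=x^k$ and compute the pairs $(t_l,v^l)$ of \eqref{eq:pairs}.

\textbf{Step 2.} If no coordinate direction serves two objectives, use Lemma~\ref{lem:order}(a) to number the pairs so that $p_i:=T_i-k$ is a peak position of objective $i$ for all $i$, and go to Step~4.

\textbf{Step 3.} Number the pairs and choose $p_i$ and $\ell_i$ as in Lemma~\ref{lem:order}(b). Take the $2r^2$ holding steps of Lemma~\ref{lem:reschedule}.

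\textbf{Step 4.} Let $\sigma_m:=(1+\xi)^ms/(2\Gamma)$, and let $N$ be the least integer with $\sigma_N\geq\xi\rho/8$. Choose $c$ and $\ell'_i$ as in Lemma~\ref{lem:cycle}(c), and let $k_0:=k$ and $k_1:=k_0+Nr+c$. For $j=k_0,\dots,k_1-1$, write $j=k_0+mr+l$ with $0\leq l<r$, and set
\[
 x^{j+1}:=x^j+\sigma_mt_lv^l .
\]

\textbf{Step 5.} Set $k\leftarrow k_1$, $s\leftarrow s_*$ and $T_i\leftarrow k_1+\ell'_i$ for all $i$, and return to Step~1.
\end{algorithm}

A \emph{phase} is a pass from Step~1 to Step~5. Step~2 fits the coordinate steps to the deadlines, whereas Step~3 fits the deadlines to the coordinate steps. In both cases, Step~4 starts with $T_i\geq k_0+p_i$ for all $i$.

\subsection{An algorithm for windows $w\geq6r$}

In Algorithm~\ref{alg:short}, the steps shrink at each change of direction and must then grow back. A longer window avoids this loss. Before each advance, the next algorithm visits, for every objective, a point at which that objective is nearly maximal over an $\ell_1$ ball around the current iterate. These visits keep the reference values high enough for any direction that may be needed next.

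\begin{algorithm}[H]
\caption{Coordinate descent with window $6r$}\label{alg:long}
The data are $x^0$, $\delta>0$ and $\epsilon\in(0,1)$. Set $k\leftarrow0$, $\bar\tau\leftarrow1$ and $\tau\leftarrow\min\{1,\delta/(1+\max_i\|\nabla f_i(x^0)\|_\infty)\}$.

\textbf{Step 1.} Let $x:=x^k$. If $G(x)\leq\epsilon$, stop. Otherwise, let $g_i:=\nabla f_i(x)$ and $\Gamma_i:=\|g_i\|_\infty$, choose $u^i\in\mathcal E$ with $\langle g_i,u^i\rangle=\Gamma_i$, and take $v^l$ and $\hat t_l$ from Lemma~\ref{lem:sparse}.

\textbf{Step 2.} For $m=1,\dots,r$, define
\[
 z^{2m-1}:=x+\tau u^m,\qquad z^{2m}:=x,\qquad z^{2r+m}:=x+\tau\sum_{l=0}^{m-1}\hat t_lv^l .
\]

\textbf{Step 3.} Test whether, for $i=1,\dots,r$ and $j=1,\dots,3r$,
\begin{equation}\label{eq:test}
 |f_i(z^j)-f_i(x)-\langle g_i,z^j-x\rangle|\leq\frac{\epsilon\tau}{8},\qquad
 \|\nabla f_i(z^{3r})\|_\infty\leq\Gamma_i+\frac{\epsilon}{8}.
\end{equation}
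If not, set $\tau\leftarrow\tau/2$ and then $\bar\tau\leftarrow\tau$, and return to Step~2.

\textbf{Step 4.} Set $x^{k+j}:=z^j$ for $j=1,\dots,3r$, $k\leftarrow k+3r$ and $\tau\leftarrow\min\{\bar\tau,(1+\epsilon/(4\max_i\Gamma_i))\tau\}$. Return to Step~1.
\end{algorithm}

The $3r$ steps accepted in Step~4 form a \emph{cycle}, with \emph{base point} $x$ and \emph{radius} equal to the value of $\tau$ that passed the test. Each of these steps changes at most one coordinate, by at most $\tau$.

\section{Convergence analysis}\label{sec:analysis}

We verify that both algorithms obey the max-type rule, and then count their steps.

\subsection{Acceptance of the steps}

For Algorithm~\ref{alg:short}, we absorb the decrease term of the rule into the function values. Let $\lambda_k:=\sum_{0\leq j<k}\|x^{j+1}-x^j\|_1$, so that $\lambda_k=0$ for $k\leq0$, and let $y_i^k:=f_i(x^k)+\kappa\lambda_k$. Consider the condition
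\begin{equation}\label{eq:Y}
 y_i^{k+1}\leq\max_{0\leq l<r}y_i^{k-l},\qquad i=1,\dots,r .
\end{equation}
Its right-hand side is at most $M_i^k+\kappa\lambda_k$, with $w=r$. Thus, a sequence that satisfies \eqref{eq:Y} at every step is $(r,\kappa)$-admissible.

\begin{lemma}\label{lem:acceptshort}
Under Assumptions~\ref{as:holder} and~\ref{as:bounded}, Algorithm~\ref{alg:short} is well defined, all its steps satisfy \eqref{eq:Y}, and each phase increases $\lambda_k$ by at least $\rho/16$.
\end{lemma}

\begin{proof}
We show by induction that, whenever Step~1 is reached, all earlier steps satisfy \eqref{eq:Y}, the deadlines are regular, $0<s\leq s_*$, and
\begin{equation}\label{eq:invariant}
 \text{for each $i$ with $T_i>k$, there is $a\in\{T_i-r,\dots,k\}$ with }y_i^a\geq y_i^k+s .
\end{equation}
For $k=0$, take $a=-1$. Suppose that these statements hold at the start of a phase. Then $\bar x\in\mathcal L$, so the constructions of Section~\ref{sec:algshort} apply.

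\emph{Length of the phase.} The reserve is at least halved by each holding step, so these steps have total length at most $s_*/(2\Gamma)\leq\rho/2$. In Step~4,
\[
 \sigma_0\leq\frac{s_*}{2\Gamma}=\frac{\xi^3\rho}{8r}\leq\frac{\xi\rho}{16}.
\]
Hence $N\geq1$, $\sigma_N<(1+\xi)\xi\rho/8$ and $\sigma_{N-1}\geq\xi\rho/16$. The length of Step~4 is at least $\sum_{m=0}^{N-1}\sigma_m=(\sigma_N-\sigma_0)/\xi\geq\rho/16$, and at most $\sigma_N/\xi+\sigma_N\leq\rho/2$. The whole phase thus stays within $\ell_1$ distance $\rho$ of $\bar x$. By \eqref{eq:local}, each of its steps $x^{j+1}=x^j+tv$, with $t>0$ and $v\in\mathcal E$, satisfies
\begin{equation}\label{eq:onestep}
 y_i^{j+1}-y_i^j\leq t\big(\langle g_i,v\rangle+\epsilon/8\big)\leq2\Gamma t .
\end{equation}

\emph{Holding steps.} Suppose that \eqref{eq:invariant} holds before a holding step at iteration $k$. If $i\in I$, then \eqref{eq:onestep} gives
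\[
 y_i^{k+1}\leq y_i^k-\frac{\epsilon s}{32\Gamma}=y_i^k-\frac{\xi s}{2}.
\]
So \eqref{eq:Y} holds for $i$, and \eqref{eq:invariant} holds after the step with $a=k$. If $i\notin I$, then $T_i\geq k+1$. The index $a$ of \eqref{eq:invariant} then satisfies $a\geq k+1-r$, and
\[
 y_i^{k+1}\leq y_i^k+s/2\leq y_i^a-s/2 .
\]
Again \eqref{eq:Y} holds for $i$, and \eqref{eq:invariant} is preserved with the same $a$. In particular, \eqref{eq:invariant} holds at $k_0$.

\emph{Step 4, up to the first peak.} Fix $i$, and let $k_0<b\leq k_0+p_i$. Then $T_i\geq b$, so \eqref{eq:invariant} provides $a$ with $b-r\leq a\leq k_0$ and $y_i^a\geq y_i^{k_0}+s$. The steps from $x^{k_0}$ to $x^b$ have total length at most $\sigma_0$. By \eqref{eq:onestep},
\[
 y_i^b\leq y_i^{k_0}+2\Gamma\sigma_0=y_i^{k_0}+s\leq y_i^a ,
\]
which proves \eqref{eq:Y} for objective $i$ at the step that produces $x^b$.

\emph{Step 4, after the first peak.} Let $a=k_0+mr+p_i$ with $m\geq0$, and let $a<b\leq\min\{a+r,k_1\}$. The steps from $x^a$ to $x^b$ are $\sigma t_lv^l$, for $l=p_i,\dots,p_i+b-a-1$ modulo $r$, where each $\sigma$ is $\sigma_m$ or $(1+\xi)\sigma_m$. Using \eqref{eq:onestep} and $2\Gamma\xi=\epsilon/8$, then \eqref{eq:peak}, and finally \eqref{eq:pairs}, we obtain
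\begin{equation}\label{eq:afterpeak}
 y_i^b-y_i^a\leq\sigma_m\sum_lt_l\Big(\langle g_i,v^l\rangle+\frac{\epsilon}{4}\Big)
 \leq-\frac{\epsilon\sigma_m}{4}\sum_lt_l\leq-\frac{\epsilon\xi\sigma_m}{4r},
\end{equation}
where the sums run over these $l$. Every $b$ with $k_0+p_i<b\leq k_1$ has such an $a$. Hence, \eqref{eq:Y} holds throughout Step~4.

\emph{End of the phase.} Let $a:=k_1-r+((p_i-c)\bmod r)$. Then $a<k_1\leq a+r$, and $a=k_0+mr+p_i$ with $m\geq N-1$. By \eqref{eq:afterpeak},
\[
 y_i^a-y_i^{k_1}\geq\frac{\epsilon\xi\sigma_{N-1}}{4r}\geq s_* .
\]
By the choice of $c$ and $\ell'_i$, the new deadline $T_i=k_1+\ell'_i$ satisfies $T_i-r\leq a$. Thus, \eqref{eq:invariant} holds after Step~5, and the new deadlines are regular.
\end{proof}

\begin{lemma}\label{lem:acceptlong}
The iterates of Algorithm~\ref{alg:long} form a $(6r,\kappa)$-admissible sequence. A cycle with base point $x$ and radius $\tau$ ends at a point $x^+$ with $f_i(x^+)\leq f_i(x)-7\epsilon\tau/8$ for all $i$.
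\end{lemma}

\begin{proof}
The second statement follows from Lemma~\ref{lem:sparse}, $G(x)>\epsilon$ and \eqref{eq:test}. Since $\|z^j-x\|_1\leq\tau$, the test also gives
\begin{equation}\label{eq:cyclebound}
 f_i(z^j)+\kappa\tau\leq f_i(x)+\tau(\Gamma_i+\epsilon/4),\qquad j=1,\dots,3r .
\end{equation}
It suffices to bound the right-hand side by a value that stays in the window during the whole cycle. In the first cycle, this value is $f_i(x^{-1})=f_i(x^0)+\delta$, by the initial choice of $\tau$.

For a later cycle, mark the quantities of the preceding cycle with a tilde. All the points of that cycle stay in the window. By \eqref{eq:test} and the second statement,
\[
 f_i(\tilde x+\tilde\tau\tilde u^i)\geq f_i(\tilde x)+\tilde\tau(\tilde\Gamma_i-\epsilon/8)\geq f_i(x)+\tilde\tau(\tilde\Gamma_i+3\epsilon/4).
\]
Moreover, $\Gamma_i\leq\tilde\Gamma_i+\epsilon/8$ by \eqref{eq:test}, and $\tilde\Gamma_i\geq G(\tilde x)>\epsilon$. The update of $\tau$ then yields
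\[
 \tau\Big(\Gamma_i+\frac{\epsilon}{4}\Big)
 \leq\tilde\tau\Big(1+\frac{\epsilon}{4\tilde\Gamma_i}\Big)\Big(\tilde\Gamma_i+\frac{3\epsilon}{8}\Big)
 \leq\tilde\tau\Big(\tilde\Gamma_i+\frac{23\epsilon}{32}\Big).
\]
So the right-hand side of \eqref{eq:cyclebound} is at most $f_i(\tilde x+\tilde\tau\tilde u^i)$.
\end{proof}

\subsection{Complexity bounds}

The bounds below involve the quantity $D/(\epsilon\rho)=(16L)^{1/\beta}D\,\epsilon^{-(\beta+1)/\beta}$. The upper bounds have no explicit dependence on $n$ or $q$.

\begin{theorem}\label{thm:short}
Suppose that Assumptions~\ref{as:holder} and~\ref{as:bounded} hold, and let $P_\epsilon:=256D/(\epsilon\rho)$. Algorithm~\ref{alg:short} generates an $(r,\epsilon/16)$-admissible block sequence and stops at a point $x^K$ with $G(x^K)\leq\epsilon$. It uses at most $P_\epsilon+1$ gradient evaluations, and
\[
 K\leq\frac{7r^3}{\xi}\log\Big(\frac{2}{\xi}\Big)P_\epsilon+\frac{2r}{\xi}\log_+\frac{s_*}{\delta}.
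\]
\end{theorem}

\begin{proof}
Admissibility follows from Lemma~\ref{lem:acceptshort}. By \eqref{eq:Y}, $y_{i_0}^k\leq f_{i_0}(x^0)+\delta$ for all $k$, so Assumption~\ref{as:bounded} gives $\kappa\lambda_k\leq D$. Each phase adds at least $\rho/16$ to $\lambda_k$. There are therefore at most $16D/(\kappa\rho)=P_\epsilon$ phases. Gradients are evaluated only in Step~1.

If a phase starts with reserve $\bar s$, then $\sigma_0\geq(\xi/2)^{2r^2}\bar s/(2\Gamma)$. Since $\xi\rho\Gamma/(4s_*)=r/\xi^2\leq(2/\xi)^{r^2}$, we have
\[
 \frac{\xi\rho}{8\sigma_0}\leq\Big(\frac{2}{\xi}\Big)^{3r^2}\frac{s_*}{\bar s}.
\]
As $\log(1+\xi)\geq\xi/2$, it follows that $N\leq1+(2/\xi)\big(3r^2\log(2/\xi)+\log(s_*/\bar s)\big)$. The number of steps in the phase is then at most
\[
 2r^2+r(N+1)\leq\frac{7r^3}{\xi}\log\frac{2}{\xi}+\frac{2r}{\xi}\log\frac{s_*}{\bar s}.
\]
Finally, $\bar s=\min\{\delta,s_*\}$ in the first phase, and $\bar s=s_*$ in all the others.
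\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:threshold}
Let $r\geq2$, $\delta>0$ and $w\geq1$, and fix a partition into $q\geq r$ blocks. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all $F$ and $x^0$ satisfying Assumptions~\ref{as:holder} and~\ref{as:bounded}, and all $\epsilon\in(0,1)$, some $(w,0)$-admissible block sequence starting at $x^0$ reaches an $\epsilon$-Pareto stationary point.
\item[(b)] Statement (a) holds with $(w,\epsilon/16)$-admissible sequences that change one coordinate per step.
\item[(c)] $w\geq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:short} shows that (c) implies (b), which clearly implies (a). By Proposition~\ref{prop:window} with $m=r$, (a) implies (c).
\end{proof}

A single initial allowance is enough for all tolerances, as the following analogue of \cite[Corollary~4.1]{CAAS26} shows.

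\begin{corollary}
Under Assumptions~\ref{as:holder} and~\ref{as:bounded}, there is an $(r,0)$-admissible block sequence starting at $x^0$ that either ends at a Pareto stationary point or satisfies $\liminf_{k\to\infty}G(x^k)=0$.
\end{corollary}

\begin{proof}
Whenever Algorithm~\ref{alg:short} would stop, halve $\epsilon$, recompute \eqref{eq:constants}, replace $s$ by $\min\{s,s_*\}$ and repeat Step~1. In the definition of $y_i^k$, weight each step by the value of $\kappa$ in force when it is taken. These changes preserve \eqref{eq:invariant}, so the proofs of Lemma~\ref{lem:acceptshort} and of the bound on the number of phases still apply. Each tolerance is therefore met after finitely many steps.
\end{proof}

\begin{theorem}\label{thm:long}
Suppose that Assumptions~\ref{as:holder} and~\ref{as:bounded} hold, and let
\[
 C_\epsilon:=1+\frac{3D}{\epsilon\rho}+\frac{8\Gamma}{\epsilon}\log_+\frac{\Gamma\rho}{\delta}.
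\]
Algorithm~\ref{alg:long} generates a $(6r,\epsilon/16)$-admissible block sequence with the following properties.
\begin{enumerate}
\item[(a)] It stops after $K\leq3rC_\epsilon$ steps, with $G(x^K)\leq\epsilon$ and $f_i(x^K)\leq f_i(x^0)$ for all $i$.
\item[(b)] It uses at most $1+C_\epsilon+\log_2(2/\rho)$ gradient evaluations, and at most $2r$ times this bound in evaluations of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:acceptlong}, the sequence is admissible and all the objectives decrease from one base point to the next. By \eqref{eq:local}, the test \eqref{eq:test} is passed whenever $\tau\leq\rho$. A rejection therefore requires $\rho<\tau\leq\bar\tau$, and it at least halves $\bar\tau$. Hence, $\bar\tau>\rho/2$ throughout, and there are at most $\log_2(2/\rho)$ rejections. Moreover, once $\tau\geq\rho/2$, this inequality persists.

After a cycle of radius $\tau<\rho/2$, the next radius is at least $\min\{\rho/2,(1+\epsilon/(4\Gamma))\tau\}$. The initial value of $\tau$ is at least $\min\{1,\delta/(2\Gamma)\}$, and $\log(1+\epsilon/(4\Gamma))\geq\epsilon/(8\Gamma)$. So there are at most $1+(8\Gamma/\epsilon)\log_+(\Gamma\rho/\delta)$ such cycles. Every other cycle decreases $f_{i_0}$ by at least $7\epsilon\rho/16$, so there are at most $3D/(\epsilon\rho)$ of them. This proves (a).

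Each execution of Step~3 needs at most $2r$ new values of $F$ and one gradient evaluation, which is reused in Step~1 if the test is passed. This proves (b).
\end{proof}

The next result shows that both terms of $C_\epsilon$ are needed. It applies to every block sequence contained in $\mathcal L$, and hence to every window, however long.

\begin{proposition}\label{prop:lower}
Let $L,\Gamma\geq1$, $\beta\in(0,1]$, $0<\delta\leq D/4$, $\epsilon\in(0,1)$ and $\omega:=(2\epsilon/L)^{1/\beta}$. Suppose that $\epsilon\leq\Gamma/16$ and $\epsilon\omega\leq D/16$. For each of the bounds
\[
 \text{\rm(a)}\quad K\geq\min\Big\{q,\Big\lfloor\frac{D}{4\epsilon\omega}\Big\rfloor\Big\},
 \qquad\qquad
 \text{\rm(b)}\quad K\geq\frac{\Gamma}{16\epsilon}\log\Big(1+\frac{D}{8\delta}\Big),
\]
there is a problem with $x^0=0$, satisfying Assumptions~\ref{as:holder} and~\ref{as:bounded} with these constants, on which the bound holds for every block sequence $x^0,\dots,x^K$ in $\mathcal L$ with $G(x^K)\leq\epsilon$.
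\end{proposition}

\begin{proof}
Define $\varphi:\mathbb{R}\to\mathbb{R}$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{Lt_+^\beta,2\epsilon\}-2\epsilon$. The derivative takes values in $[-2\epsilon,0]$ and is $\beta$-H\"older continuous with constant $L$. It equals $-2\epsilon$ for $t\leq0$ and vanishes for $t\geq\omega$. Hence, $\varphi(t)\geq\max\{-2\epsilon t,-2\epsilon\omega\}$.
\begin{enumerate}
\item[(a)] Let $m$ be the right-hand side of the bound, let $x_1,\dots,x_m$ lie in different blocks, and set $f_i(x):=\sum_{j\leq m}\varphi(x_j)$ for all $i$. Since $f_i\geq-D/2$, the assumptions hold. We have $G(x^k)=2\epsilon$ until each of these $m$ variables has been changed, which takes at least $m$ steps.

\item[(b)] Let $x_1$ and $x_2$ lie in different blocks, let $b:=D/(16\epsilon)$, and define
\[
 h(x):=\varphi(x_1+x_2-b)-2\epsilon b,\qquad \psi(x):=\tfrac{\Gamma}{2}(x_1-x_2).
\]
Set $f_1:=h+\psi$ and $f_i:=h-\psi$ for $i\geq2$. Then $F(0)=0$ and $h\geq-D/4$. On $\mathcal L$, we have $f_1=2h-f_2\geq-D/2-\delta\geq\delta-D$. The gradients are bounded by $\Gamma/2+2\epsilon\leq\Gamma$, so the assumptions hold.

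Let $\mu_k:=\delta+2\epsilon\sum_{j<k}(|x_1^{j+1}-x_1^j|+|x_2^{j+1}-x_2^j|)$. Since $x^k\in\mathcal L$ and $h(x)\geq-2\epsilon(x_1+x_2)$, we have $|\psi(x^k)|\leq\delta-h(x^k)\leq\mu_k$. A step changes at most one of $x_1$ and $x_2$, so
\[
 \mu_{k+1}-\mu_k=\frac{4\epsilon}{\Gamma}|\psi(x^{k+1})-\psi(x^k)|\leq\frac{8\epsilon}{\Gamma}\mu_{k+1}.
\]
As $8\epsilon/\Gamma\leq1/2$, this gives $\mu_K\leq\delta\exp(16\epsilon K/\Gamma)$. If $x_1+x_2\leq b$, the first two components of any convex combination of the gradients have mean $-2\epsilon$. Thus, $G(x^K)\leq\epsilon$ forces $x_1^K+x_2^K>b$, and then $\mu_K\geq\delta+D/8$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Suppose, in addition, that $q\geq D/(4\epsilon\omega)$ and $\Gamma\rho\leq D$. Since $\omega=32^{1/\beta}\rho$, Theorem~\ref{thm:long} and Proposition~\ref{prop:lower} show that, for every $w\geq6r$, the optimal worst-case number of block steps is
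\[
 L^{1/\beta}D\,\epsilon^{-(\beta+1)/\beta}+\frac{\Gamma}{\epsilon}\log\Big(1+\frac{D}{\delta}\Big),
\]
up to factors depending only on $r$ and $\beta$. The first term has the order of \cite[Theorem~4.1]{CAAS26}. The second is the additional cost of giving up the joint step while no objective ever exceeds its initial value by more than $\delta$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under Assumptions~\ref{as:holder} and~\ref{as:bounded}, with at least $r$ blocks and any positive initial allowance, the max-type rule removes the need for joint steps exactly when its window holds at least $r$ values. The damped rules of Definition~\ref{def:damped} do not remove it, although they suffice for methods that move in the whole space. With a window of $6r$ values and a fixed allowance, single-coordinate steps attain the order of complexity known for methods with joint steps, without knowledge of the problem constants.

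Three questions remain open. For $r\leq w<6r$, we do not know whether the factor $\epsilon^{-1}\log(1/\epsilon)$ in the step count of Theorem~\ref{thm:short} can be removed. For $q<r$, our results only place the least sufficient window between $q$ and $r$. For steps on up to $p$ blocks, with $q\geq r$, the condition $pw\geq r$ is necessary by Remark~\ref{rem:window}, and we have not shown that it is always sufficient. Both algorithms take steps whose only purpose is to maintain the reference values, and their practical performance has not been tested.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $J$ be the Jacobian of $F$ at $x$, and let $P:=\operatorname{conv}\{Jv:v\in\mathcal E\}\subset\mathbb{R}^r$. By the minimax theorem for matrix games,
\[
 -G(x)=\max_{\gamma\in\Delta^{r-1}}\min_{z\in P}\langle\gamma,z\rangle=\min_{z\in P}\max_{1\leq i\leq r}z_i .
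\]
A minimizer $z$ of this linear program is not an interior point of $P$, since otherwise all its components could be decreased. It therefore lies in a face of $P$ of dimension at most $r-1$, possibly $P$ itself. By Carath\'eodory's theorem, $z$ is a convex combination of at most $r$ of the points $Jv$. If fewer are needed, we add directions with zero weight.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
For (a), extend $b_l$ periodically and let $S_m:=\sum_{l=0}^{m-1}b_l$. Since $S_{m+r}\leq S_m$, the maximum of $S_m$ over $m\geq0$ is attained at some $c\leq r-1$. Then $S_{c+m}-S_c\leq0$ for all $m\geq1$.

Now let $n_l$ be the number of indices $i$ with $p_i=l$, so that $\sum_l(n_l-1)=0$. Applying (a) to $b_l=1-n_l$, we find $c$ such that, for $m=1,\dots,r$, at least $m$ of the numbers $(p_i-c)\bmod r$ are smaller than $m$. The $m$-th smallest of them is then at most $m-1$, which proves (b). Applying (a) to $b_l=n_l-1$, we find $c$ such that at most $m$ of these numbers are smaller than $m$. For $m=0,\dots,r-1$, the $(m+1)$-th smallest is then at least $m$, which proves (c).
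\end{proof}

\begin{thebibliography}{99}

\bibitem{AA12} Ahookhosh, M., Amini, K.: An efficient nonmonotone trust-region method for unconstrained optimization. Numer. Algorithms 59, 523--540 (2012)

\bibitem{AAKS26} Amaral, V.S., Assun\c{c}\~ao, P.B., Krulikovski, E.H.M., Souza, D.R.: A proximal block coordinate descent method for composite multiobjective optimization in the H\"older setting. Preprint at \url{https://arxiv.org/abs/2612.21058} (2026)

\bibitem{CDM22} Calder\'on, L., Diniz-Ehrhardt, M.A., Mart\'inez, J.M.: On high-order model regularization for multiobjective optimization. Optim. Methods Softw. 37, 175--191 (2022)

\bibitem{DM47} Dvoretzky, A., Motzkin, Th.: A problem of arrangements. Duke Math. J. 14, 305--313 (1947)

\bibitem{FS00} Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479--494 (2000)

\bibitem{FVV19} Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949--959 (2019)

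\bibitem{GLL86} Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23, 707--716 (1986)

\bibitem{MFY19} Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. 75, 63--90 (2019)

\bibitem{NP14} Necoara, I., Patrascu, A.: A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. Comput. Optim. Appl. 57, 307--337 (2014)

\bibitem{Nes12} Nesterov, Yu.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. 22, 341--362 (2012)

\bibitem{PG25} Pinheiro, M.E., Grapiglia, G.N.: Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. Comput. Appl. Math. 44, 56 (2025)

\bibitem{SS11} Sachs, E.W., Sachs, S.M.: Nonmonotone line searches for optimization algorithms. Control Cybern. 40, 1059--1075 (2011)

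\bibitem{CAAS26} Santa Cruz Calder\'on, L., Matos Ascona, J.F., Amaral, V.S., Souza, D.R.: A block coordinate descent method for nonconvex multiobjective optimization under H\"older continuity. Preprint at \url{https://arxiv.org/abs/2611.33441} (2026)

\bibitem{TV26} Tran, T.H., Vicente, L.N.: Stochastic block coordinate and function alternation for multi-objective optimization and learning. Preprint at \url{https://arxiv.org/abs/2605.12432} (2026)

\bibitem{TY09} Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. 140, 513--535 (2009)

\bibitem{Wri15} Wright, S.J.: Coordinate descent algorithms. Math. Program. 151, 3--34 (2015)

\bibitem{ZH04} Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14, 1043--1056 (2004)

\end{thebibliography}

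\end{document}
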